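# Where Filter Pruning Can Beat Sampling: The Optimal Accuracy Exponent of Every Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

When total filter sensitivity and cancellation are bounded, the sampling method of Liebenwein et al. (2020) prunes every layer of a ReLU network to $\tilde O(\varepsilon^{-2})$ neurons with relative output error $\varepsilon$. We determine the best possible exponent for each layer. It is $2$ for the first, second and last hidden layers, and $1$ for all the others. Without cancellation, it is $2/k$ for a layer at distance $k$ from the nearer end of the network. A single pruning attains all of these exponents, with no assumption on input dimension, weight norms or spectral decay. The matching lower bounds allow every other layer to be reweighted. With cancellation, those for the second and interior layers also survive retraining.

## 1 Introduction

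Filter pruning shrinks a trained network by deleting whole neurons or channels. It helps to know in advance how many of them a given accuracy requires, and in which layers they should be kept.

Liebenwein, Baykal, Lang, Feldman and Rus (2020) give such a guarantee in terms of two quantities. The *sensitivity* of a neuron is the largest share it contributes to any neuron of the next layer. The *cancellation* of a neuron compares the total magnitude of its incoming terms with the magnitude of their sum. Write $S^\ell$ for the sum of sensitivities in layer $\ell$, and $\Delta^{\ell\to}$ for the product of the cancellation bounds from that layer onward. In a network of depth $L$ and width $\eta$, their method keeps
$$O\big(L^2(\Delta^{\ell\to})^2S^\ell\log(\eta/\delta)\,\varepsilon^{-2}\big)$$
neurons in layer $\ell$, for relative error $\varepsilon$ and failure probability $\delta$.

The factor $\varepsilon^{-2}$ is the rate of independent sampling, and every layer pays it. We know of no later work that lowers it under these hypotheses or identifies the layers that need it (Appendix A reviews related work).

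In this paper, we find the optimal exponent of $1/\varepsilon$ for every layer at every fixed depth. For seven hidden layers the answer is as follows.

| Hidden layer | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Sensitivity sampling | 2 | 2 | 2 | 2 | 2 | 2 | 2 |
| Optimal, bounded cancellation | **2** | **2** | **1** | **1** | **1** | **1** | **2** |
| Optimal, no cancellation | **2** | **1** | **2/3** | **1/2** | **2/3** | **1** | **2** |

The savings come from the sensitivity bounds of *neighboring* layers. We show that two consecutive bounds force the next activation pattern to be simple: the inputs split into logarithmically many classes, and within a class each gate is decided by a constant number of comparisons. The second layer has only one such bound behind it. It can check codewords of an algebraic-geometry code, and this makes it essentially as hard as the first.

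## 2 Pruning with Look-Ahead

This section defines the problem and presents the upper bounds. We preserve the next layer only coarsely, and ask for high accuracy $k$ layers later. The proofs are in Appendices B and C.

### 2.1 Preliminaries

Like the analysis of Liebenwein et al., ours concerns fully-connected layers. Let $a^0=x$, $z^\ell=W^\ell a^{\ell-1}$ and $a^\ell=\phi(z^\ell)$, where $\phi$ is the ReLU. Layers $1,\dots,L-1$ are hidden and the output is $f=z^L$. Layer $\ell\ge1$ has $\eta^\ell\le\eta$ neurons. For $\ell\ge2$, put $z^{\ell,\pm}=(W^\ell)^\pm a^{\ell-1}$, where $w^\pm=\max(\pm w,0)$. We omit layer superscripts when the indices determine them. We write $\hat z\in(1\pm\varepsilon)z$ for the entrywise inequality $|\hat z-z|\le\varepsilon|z|$, and $\log$ has base two.

**Definition 1.** Let $S,\Delta\ge1$. A network is *$(S,\Delta)$-regular* on a set $X$ if every hidden layer $\ell$ has a positive probability vector $p^\ell$ such that, for all $x\in X$, all $i,j$ and both signs,
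$$(w^{\ell+1}_{ij})^\pm a_j^\ell(x)\le S\,p_j^\ell\,z_i^{\ell+1,\pm}(x),\tag{1}$$
$$z_i^{\ell+1,+}(x)+z_i^{\ell+1,-}(x)\le\Delta\,|z_i^{\ell+1}(x)|.\tag{2}$$
It is regular for a distribution $\mathcal D$ if it is regular on a set of probability one.

These are the conditions behind sensitivity sampling. Assumption 1 of Liebenwein et al. says that each neuron's largest share is within a constant $K$ of its supremum with constant probability. With high probability over their data batch, it gives (1) with $S=1+K\max_\ell S^\ell$. Condition (2) is their cancellation bound. If it holds only with high probability, we condition on that event and add the excluded mass to $\delta$. Nonnegative weights, the case treated in their main text, give $\Delta=1$.

**Pruning objective.** A *pruning* replaces each $W^{\ell+1}$ by $W^{\ell+1}D^\ell$, with $D^\ell$ diagonal and nonnegative, and deletes the neurons whose multiplier is zero. Sensitivity sampling produces networks of this form. A pruning is *$(\varepsilon,\delta)$-accurate* if
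$$\Pr_{x\sim\mathcal D}\big[\hat f(x)\in(1\pm\varepsilon)f(x)\big]\ge1-\delta.$$
A randomized guarantee implies a deterministic one by averaging.

### 2.2 A Low-Discrepancy Estimator

Our multipliers have the form $q_h/p_h^\ell$ for a sparse probability vector $q$. The relative errors are then entries of $F(q-p^\ell)$ for suitable test matrices $F$. How small they can be made depends on how $F$ factors.

**Definition 2.** A matrix $F$ has *order $0$ and norm $B$* if its entries are at most $B$ in absolute value. It has *order $b\ge1$ and norm $B$* if
$$F(y,h)=\langle u_y,\,T_{b-1}\cdots T_1v_h\rangle,\qquad \|u_y\|_2\le B,\quad\|v_h\|_2\le1,\quad\|T_i\|_F\le1.$$

For $b=1$, the least such $B$ is the factorization norm $\gamma_2(F)$. This norm is unchanged by repeating rows and is submultiplicative under entrywise products.

**Lemma 1.** *Let $p$ be a probability vector. Let $F_1,F_2$ have orders $b_1,b_2\le b$, norms $B_1,B_2$, and at most $M\ge2$ rows in total. For every $m\ge128$, some probability vector $q$ with at most $m$ nonzero entries satisfies*
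$$\|F_i(q-p)\|_\infty\le C_b\,B_i\sqrt{\log M}\;m^{-(b_i+1)/2}\qquad(i=1,2).$$

Order $0$ gives the sampling rate. Our task is to derive a higher order from regularity alone.

### 2.3 Activation Patterns of Regular Networks

Let $X$ be finite and put $N=\max(|X|,\eta,4)$. The obstacle to a higher order is the gate matrix $\chi^\ell(x,h)=\mathbf 1[z_h^\ell(x)>0]$. From the third layer on, we can control it.

**Lemma 2.** *If a network is $(S,\Delta)$-regular on $X$ and $\ell\ge3$, then $\gamma_2(\chi^\ell)\le(\log N)^{\mathrm{poly}(S,\Delta)}$.*

The proof uses the feature that distinguishes filter sensitivity from edge sensitivity: one distribution $p^{\ell-1}$ serves all neurons of layer $\ell$. The lemma leads to the following guarantee for a single layer.

**Theorem 3.** *Let a network be $(S,\Delta)$-regular on $X$, and let $\ell$ be a hidden layer. Suppose that one of the following holds:*

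- *(a) $k=1$;*
- *(b) $k=2$ and $3\le\ell\le L-2$;*
- *(c) $2\le k\le\min(\ell,L-\ell)$ and $W^2,\dots,W^L\ge0$.*

*Let $0<\tau<1$ and $0<\theta\le1/(2\Delta)$. There is a probability vector $q$ with at most*
$$C_k\,(\theta^{-2}+\tau^{-2/k})\,(\log N)^{\mathrm{poly}(S,\Delta)}$$
*nonzero entries such that pruning layer $\ell$ with multipliers $q_h/p^\ell_h$ gives, on all of $X$,*
$$\hat z^{\ell+1,\pm}\in(1\pm\theta)z^{\ell+1,\pm},\qquad\hat z^{\ell+k,\pm}\in(1\pm\tau)z^{\ell+k,\pm}.$$

To state the result for the whole network, define
$$\alpha_\ell=\begin{cases}2&\text{if }\Delta>1\text{ and }\ell\in\{1,2,L-1\},\\ 1&\text{if }\Delta>1\text{ and }3\le\ell\le L-2,\\ 2/\min(\ell,L-\ell)&\text{if }\Delta=1.\end{cases}$$

**Theorem 4.** *For all $S,\Delta,L$ there is a constant $C$ with the following property. For all $\varepsilon,\delta\in(0,1)$, every depth-$L$ network that is $(S,\Delta)$-regular for $\mathcal D$ has an $(\varepsilon,\delta)$-accurate pruning in which each hidden layer $\ell$ keeps at most*
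$$C\,\varepsilon^{-\alpha_\ell}\log^C(4\eta/\delta)$$
*neurons.*

In particular, the weight matrix between two interior layers has $\tilde O(\varepsilon^{-2})$ entries, where the sampling bound gives $\tilde O(\varepsilon^{-4})$.

## 3 Relative Layer Compressibility

We now show that none of these exponents can be lowered. Each theorem below provides networks and distributions for a sequence of accuracies $\varepsilon\to0$, with $\delta=1/800$ and $\eta\le\mathrm{poly}(1/\varepsilon)$. All of them satisfy Assumption 1 of Liebenwein et al. with constants independent of $\varepsilon$. The proofs are in Appendix D.

The other layers may be kept in full and reweighted to compensate. We say that a bound *survives retraining* if it also applies to every depth-$L$ ReLU network, with arbitrary weights and biases, whose other layers are no wider than the original ones.

**Theorem 5.** *Let $1\le\ell<L$ and $k=\min(\ell,L-\ell)$. There are $(O_k(1),1)$-regular networks for which every $(\varepsilon,\delta)$-accurate pruning keeps $\Omega_k(\varepsilon^{-2/k})$ neurons in layer $\ell$.*

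Taking $L=\ell+1$ shows that preserving $z^{\ell+1}$ entrywise can cost $\varepsilon^{-2}$ neurons at any position. Some form of look-ahead is therefore necessary.

**Theorem 6.** *Let $\Delta>1$ and $2\le\ell<L$. There are $(2,\Delta)$-regular networks with one output for which layer $\ell$ needs $\Omega_L(1/\varepsilon)$ neurons. This bound survives retraining.*

**Theorem 7.** *Let $\Delta>1$ and $L\ge3$, let $d$ be a positive integer, and put $S=1+2\cdot256^{d+1}$. There are $(S,\Delta)$-regular networks with one output for which layer $2$ needs*
$$\Omega_{d,L}\big(\varepsilon^{-2d/(d+3)}/\log^3(1/\varepsilon)\big)$$
*neurons. The same holds for any prescribed layer $2\le\ell<L$ with $S=O_d(\log(1/\varepsilon))$. Both bounds survive retraining.*

Combining these with Theorem 4 gives our main result.

**Theorem 8.** *Fix $L$, $\Delta\ge1$ and a hidden layer $\ell$. Call $\alpha$ achievable if, for every $S$, there is a $C$ such that every $(S,\Delta)$-regular network of depth $L$ has, for all $\varepsilon,\delta\in(0,1)$, an $(\varepsilon,\delta)$-accurate pruning with at most $C\varepsilon^{-\alpha}\log^C(4\eta/\delta)$ neurons in layer $\ell$. The least achievable exponent is $\alpha_\ell$.*

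*Proof.* Theorem 4 shows that $\alpha_\ell$ is achievable. Theorem 5 gives the lower bound for $\Delta=1$, and for layers $1$ and $L-1$ at every $\Delta$. For $\Delta>1$, Theorem 6 covers $3\le\ell\le L-2$, and Theorem 7 with $d\to\infty$ covers $\ell=2$. ∎

## 4 Conclusion

Under the hypotheses of sensitivity sampling, the exponent $2$ is optimal in the first two hidden layers and the last. It can be halved in every other layer, and lowered further when there is no cancellation.

These results concern fixed $S$, $\Delta$ and $L$. The logarithmic power in Theorem 4 is large, so we do not offer it as a practical method. Some such cost is unavoidable: by Theorem 7, when $\Delta>1$ no interior layer admits a bound $\mathrm{poly}(S,\log\eta)\,\varepsilon^{-\alpha}$ with $\alpha<2$. For the second layer, our lower bound has exponent $2-O(1/\log S)$, and the exact exponent at a single fixed $S$ remains open.

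## References

- A. Adibelli and I. Tomon. Discrepancy of geometric incidences. arXiv:2608.28354, 2026.
- A. Barron and J. Klusowski. Approximation and estimation for high-dimensional deep learning networks. arXiv:1809.03090, 2018.
- P. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.
- C. Baykal, L. Liebenwein, I. Gilitschenski, D. Feldman and D. Rus. Data-dependent coresets for compressing neural networks with applications to generalization bounds. *ICLR*, 2019.
- J. Chee et al. DiscQuant: A quantization method for neural networks inspired by discrepancy theory. 2025.
- R. Dwivedi and L. Mackey. Kernel thinning. *JMLR*, 2024.
- H. El Cheairi, D. Gamarnik and R. Mazumder. Theoretical compression bounds for wide multilayer perceptrons. arXiv:2512.06288, 2025.
- D. Ferré, F. Giroire, F. Mallmann-Trenn and E. Natale. Structured vs. unstructured pruning: An exponential gap. arXiv:2603.02234, 2026.
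- A. Garcia and H. Stichtenoth. A tower of Artin–Schreier extensions of function fields attaining the Drinfeld–Vladut bound. *Invent. Math.*, 1995.
- P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- M. Göös, N. Harms and A. Riazanov. Equality is far weaker than constant-cost communication. arXiv:2507.11162, 2025.
- D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.
- Z. Karnin and E. Liberty. Discrepancy, coresets, and sketches in machine learning. *COLT*, 2019.
- L. Liebenwein, C. Baykal, H. Lang, D. Feldman and D. Rus. Provable filter pruning for efficient neural networks. *ICLR*, 2020. arXiv:1911.07412.
- S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.*, 2015.
- J. Matoušek, A. Nikolov and K. Talwar. Factorization norms and hereditary discrepancy. *IMRN*, 2020.
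- V. Reis and T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. *SODA*, 2020.
- T. Suzuki et al. Spectral pruning: Compressing deep neural networks via spectral analysis and its generalization error. *IJCAI*, 2020.
- M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.
- H.-Y. Wang, M. Wang and L. Ziyin. Width-independent compressibility of deep neural networks. arXiv:2608.21752, 2026.
- H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.

## A Related Work

**Provable pruning.** The closest work is Liebenwein et al. (2020), whose model we adopt. It builds on the edge sensitivities and error propagation of Baykal et al. (2019). Faster rates are known under additional structure. Suzuki et al. (2020) use spectral decay of the activations, and Wang et al. (2026) use analytic activations in fixed input dimension. El Cheairi et al. (2025) treat wide networks under norm bounds. Ferré et al. (2026) prove lower bounds for a different problem, the selection of neurons from a random network.

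**Discrepancy.** Beating sampling by discrepancy is an established idea (Karnin and Liberty, 2019; Dwivedi and Mackey, 2024), as is its connection with $\gamma_2$ (Matoušek et al., 2020). Chee et al. (2025) apply partial coloring to quantization under a low-rank assumption. Lemma 1 is a routine combination of Lovett and Meka (2015) with the reweighting scheme of Reis and Rothvoss (2020). Our contribution is to derive the required factorizations from sensitivity. The expansion into paths appears in Barron and Klusowski (2018).

**Communication complexity.** Theorem 7 uses a matrix that can be tested with constantly many random probes, yet has nearly maximal $\gamma_2$ norm. Göös et al. (2025) proved a weaker separation of this kind. Adibelli and Tomon (2026), building on ideas of Goh and Hatami, obtained norm $n^{1/2-c}$. We claim no novelty for the existence of such matrices. We give a self-contained version with the spectral estimate needed for constant failure probability and retraining. The counting methods follow Warren (1968) and Telgarsky (2016).

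## B Analytical Details for a Single Layer

We use two published results.

**Partial coloring** (Lovett and Meka, 2015). Let $v_i\in\mathbb R^n$ and $c_i\ge0$ satisfy $\sum_ie^{-c_i^2/16}\le n/16$. Then some $\zeta\in[-1,1]^n$ has at least $n/2$ coordinates in $\{\pm1\}$ and satisfies $|\langle\zeta,v_i\rangle|\le c_i\|v_i\|_2$ for all $i$.

**Nets** (Haussler and Welzl, 1987). Given a distribution and a family of sets of VC dimension $v\ge1$, some $O((v/\rho)\log(2v/\rho))$ points meet every set of the family that has probability at least $\rho$.

### B.1 Sparsification

*Proof of Lemma 1.* Start from $q=p$. Suppose the current support has size $n>m$. Let $J$ be the part of the support where $q_h\le2/n$, so that $|J|\ge n/2\ge64$. Put $r=\lfloor|J|/(64(b+1))\rfloor$.

Consider $F_i$ with $b_i\ge1$. The map $T_0:e_h\mapsto v_h$ on $\mathbb R^J$ has Frobenius norm at most $\sqrt n$. Any matrix $T$ has operator norm at most $\|T\|_F/\sqrt{r+1}$ on the orthogonal complement of its top $r$ right singular vectors. Pull these subspaces back to $\mathbb R^J$ for $T_0,\dots,T_{b_i-1}$ and intersect them. This gives a subspace $Z_i$ of codimension at most $br$. The projection onto $Z_i$ of any row of $F_i$, restricted to $J$, has norm at most
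$$B_i\sqrt n\,(r+1)^{-b_i/2}.$$
For $b_i=0$ the same holds with $Z_i=\mathbb R^J$.

Apply partial coloring on $J$. Use threshold $0$ to require that $(q_h\zeta_h)_{h\in J}$ lie in $Z_1\cap Z_2$ and have sum zero. Use threshold $4\sqrt{\ln M}$ for each projected row, multiplied entrywise by $q$. The hypothesis holds because $2br+2\le|J|/16$.

After negating $\zeta$ if necessary, at least $n/8$ of its coordinates equal $-1$. Replace $q_h$ by $q_h(1+\zeta_h)$ on $J$. The result is a probability vector with support at most $7n/8$. Each entry of $F_iq$ changes by at most
$$4\sqrt{\ln M}\cdot\frac2n\cdot B_i\sqrt n\,(r+1)^{-b_i/2}=O_b\big(B_i\sqrt{\ln M}\;n^{-(b_i+1)/2}\big).$$
Repeat until the support is at most $m$. The changes are bounded by a geometric series, which gives the claim. ∎

### B.2 The Gate Matrix

*Proof of Lemma 2.* Let $t,j,h$ index layers $\ell-2,\ell-1,\ell$ respectively. Set
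$$\beta=\frac1{10\Delta^2},\qquad r'=\lceil16S/\beta^2\rceil,\qquad r=\lceil32Sr'/\beta^2\rceil.$$
By (1), the importance-sampling estimate of $z^\pm$ from $n$ independent draws has variance at most $S(z^\pm)^2/n$. By Chebyshev's inequality, both parts of a given neuron are estimated within $1\pm\beta$ except with probability $2S/(n\beta^2)$.

**Step 1: a few samples serve all inputs.** Draw $T=(t_1,\dots,t_r)$ from $p^{\ell-2}$. Call $j$ *accurate for $x$* if $T$ estimates both $z_j^\pm(x)$ within $1\pm\beta$. Say that $T$ *serves $x$* if the inaccurate neurons have $p^{\ell-1}$-mass at most $1/(8r')$.

The expected inaccurate mass is at most $1/(16r')$, so $T$ serves each $x$ with probability at least $1/2$. We may therefore repeatedly choose a sample that serves half of the remaining inputs. This partitions $X$ into at most $1+\log N$ classes, each served by one sample. Fix a class and its sample $T$. Neither depends on $h$.

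**Step 2: comparison types.** Fix $h$. For a tuple $J=(j_1,\dots,j_{r'})$, define
$$b_v=\frac{w_{hj_v}}{r'p_{j_v}},\qquad Y_{vu}(x)=b_v\,\frac{w_{j_vt_u}}{rp_{t_u}}\,a_{t_u}(x)\qquad(v\in[r'],\ u\in[r]).$$
Let $g=\lceil3\Delta^2rr'\rceil$. The *$J$-type* of $x$ records the outcomes of the $\kappa=(g+1)(rr')^2$ comparisons
$$|Y_{vu}(x)|>\lambda\,|Y_{v'u'}(x)|,\qquad\lambda\in\{0,1/g,\dots,1\}.$$

*Claim.* Suppose that $x,x'$ have the same $J$-type, and that $A\subseteq[r']\times[r]$ satisfies
$$0<\sum_A|Y_{vu}(x)|\le2\Delta^2\Big|\sum_AY_{vu}(x)\Big|.$$
Then $\sum_AY_{vu}(x)$ and $\sum_AY_{vu}(x')$ have the same nonzero sign.

To see this, note that one index maximizes $|Y_{vu}|$ over $A$ at both inputs, and both maxima are positive. Divide the terms at each input by their maximum. Corresponding terms have the same sign and now differ by at most $1/g$. The two sums thus differ by at most $1/(3\Delta^2)$, while the first has magnitude at least $1/(2\Delta^2)$. This proves the claim.

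**Step 3: types usually determine the gate.** Draw $J$ from $p^{\ell-1}$. Call it *good for $x$* if every $j_v$ is accurate for $x$, and if $J$, used with the true activations, estimates both $z_h^\pm(x)$ within $1\pm\beta$. For each $x$ in the class, $J$ is good with probability at least $3/4$.

Suppose that $J$ is good for both $x$ and $x'$, and that their $J$-types agree. At either input, accuracy and (2) give
$$\sum_u|Y_{vu}|\le(1+\beta)\Delta|b_vz_{j_v}|,\qquad\Big|\sum_uY_{vu}-b_vz_{j_v}\Big|\le\beta\Delta|b_vz_{j_v}|.\tag{3}$$
Apply the claim to $A=\{v\}\times[r]$, starting from either input. It shows that the set $R=\{v:b_v\ne0,\ z_{j_v}>0\}$ is the same at $x$ and $x'$.

Goodness also gives
$$\sum_{v\in R}|b_v|z_{j_v}\le(1+\beta)\Delta|z_h|,\qquad\Big|\sum_{v\in R}b_vz_{j_v}-z_h\Big|\le\beta\Delta|z_h|.$$
Combining this with (3), for $A=R\times[r]$ and at either input,
$$\sum_A|Y_{vu}|\le1.21\,\Delta^2|z_h|,\qquad\Big|\sum_AY_{vu}-z_h\Big|\le0.3\,|z_h|.$$
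A second use of the claim shows that $z_h(x)>0$ if and only if $z_h(x')>0$.

Consequently, if $\chi^\ell(x,h)\ne\chi^\ell(x',h)$, then the set
$$\mathcal R_{x,x'}=\{J:\text{the }J\text{-types of }x\text{ and }x'\text{ differ}\}$$
has probability at least $1/2$.

**Step 4: constantly many comparisons suffice.** A type consists of $\kappa$ linear inequalities in the $r$ numbers $a_{t_u}(x)$. On any $n$ tuples, the list of types therefore takes at most $(O(\kappa n))^r$ values. The sets $\mathcal R_{x,x'}$ cut out at most $(O(\kappa n))^{2r}$ subsets of these tuples, so their VC dimension is $O(r\log(\kappa r))$.

The net theorem gives $\nu=\mathrm{poly}(S,\Delta)$ tuples that meet every $\mathcal R_{x,x'}$ of probability at least $1/2$. By Step 3, their types determine the gate of $h$ throughout the class. Doing this for each $h$, with a common $\nu$, we obtain Boolean functions $\Phi_h$ such that
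$$\chi^\ell(x,h)=\Phi_h\big(G_1(x,h),\dots,G_{\kappa\nu}(x,h)\big),\qquad G_e(x,h)=\mathbf 1\big[c_{e,h}\,a_{t(e)}(x)>c'_{e,h}\,a_{t'(e)}(x)\big].$$
The coefficients are nonnegative, and the neurons $t(e),t'(e)$ do not depend on $h$.

The columns of $G_e$ therefore have nested supports, which become initial segments after ordering the rows. Decomposing these segments into dyadic intervals gives $\gamma_2(G_e)\le2+\log N$. Finally, on the class,
$$\chi^\ell(x,h)=\sum_{\sigma\in\{0,1\}^{\kappa\nu}}\Phi_h(\sigma)\prod_e\mathbf 1[G_e(x,h)=\sigma_e].$$
This matrix has $\gamma_2$ norm at most $(6+2\log N)^{\kappa\nu}$. Summing over the classes proves the lemma. ∎

### B.3 Factoring the Errors

*Proof of Theorem 3.* Define the coarse test matrix
$$F_1((i,x,\pm),h)=\frac{w_{ih}^\pm a^\ell_h(x)}{p^\ell_h\,z_i^{\ell+1,\pm}(x)},$$
omitting the rows with zero denominator, whose parts stay zero after pruning. By (1), $F_1$ has order $0$ and norm $S$. The entries of $F_1(q-p^\ell)$ are the relative errors of $z^{\ell+1,\pm}$. If they are at most $\theta\le1/(2\Delta)$, then by (2) no gate in layer $\ell+1$ changes.

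It remains to find a matrix $F_2$ of order $k-1$ that measures the relative errors of $z^{\ell+k,\pm}$. Lemma 1, with $M\le4N^2$, then gives the stated width. In case (a), take $F_2=F_1$.

**Case (b).** Let $j,h,i,o$ index layers $\ell-1,\ell,\ell+1,\ell+2$, and write $\chi_h(x),\chi_i(x)$ for the gates. For $y=(o,x,\pm)$ with $z_o^\pm(x)>0$, put
$$F_2(y,h)=\frac{\chi_h(x)}{p_h\,z_o^\pm(x)}\sum_{i,j}w_{oi}^\pm\,\chi_i(x)\,w_{ih}w_{hj}\,a_j(x).$$
Since the gates $\chi_i$ do not change, $F_2(q-p^\ell)$ lists the relative errors, and zero parts stay zero. Write
$$F_2(y,h)=S^3\Delta^2\,\chi_h(x)\sum_{i,j}p_ip_j\,u_y^{ij}v_h^{ij},\qquad u_y^{ij}=\frac{w_{oi}^\pm\chi_i(x)a_j(x)}{S^3\Delta^2p_ip_j\,z_o^\pm(x)},\qquad v_h^{ij}=\frac{w_{ih}w_{hj}}{p_h}.$$
When $\chi_h(x)=1$, conditions (1) and (2) give
$$|w_{hj}|a_j\le S\Delta p_ja_h,\qquad\chi_i|w_{ih}|a_h\le S\Delta p_ha_i,\qquad w_{oi}^\pm a_i\le Sp_iz_o^\pm,$$
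and hence $|u_y^{ij}v_h^{ij}|\le1$. Without changing $F_2$, we may thus replace each product $uv$ by
$$\operatorname{sgn}(u)\operatorname{sgn}(v)\exp\big(-\big|\ln|u|+\ln|v|\big|\big),$$
read as zero when $uv=0$. The kernel $e^{-|s-t|}$ is positive definite with unit diagonal, so each replacement matrix has $\gamma_2$ norm at most $1$. It follows that $\gamma_2(F_2)\le S^3\Delta^2\gamma_2(\chi^\ell)$, and Lemma 2 completes this case.

**Case (c).** We fold the network at layer $\ell$. For $1\le r<k$, let
$$I_r=[\eta^{\ell+r}]\times[\eta^{\ell-r}],\qquad\mu_r=p^{\ell+r}\otimes p^{\ell-r}.$$
Let $I_0=\{(h,h):h\in[\eta^\ell]\}$ with $\mu_0=p^\ell$, and let $I_k=\{(o,x):z_o^{\ell+k}(x)>0\}$. Define matrices on $I_r\times I_{r-1}$ by
$$Q_r((i',j'),(i,j))=w_{i'i}w_{jj'}\quad(r<k),\qquad Q_k((o,x),(i,j))=\frac{w_{oi}\,a_j(x)}{z_o^{\ell+k}(x)}.$$
Regard functions on $I_r$ as diagonal matrices. Expanding $z^{\ell+k}$ into paths shows that $F_2=Q_k\cdots Q_1\mu_0^{-1}$ measures its relative errors. Its zero entries stay zero.

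A chain $\xi_k,\dots,\xi_0$ with $\xi_r\in I_r$ is a path through $2k-1$ hidden layers. Applying (1) along it gives
$$\prod_{r=1}^kQ_r(\xi_r,\xi_{r-1})\le S^{2k-1}\prod_{r=0}^{k-1}\mu_r(\xi_r).\tag{4}$$
Put $E_0=1$ and
$$E_r(\xi)=\max_{\xi'}\frac{Q_r(\xi,\xi')E_{r-1}(\xi')}{\mu_{r-1}(\xi')}.$$
By (4), $E_k\le S^{2k-1}$. By construction, $Q_rE_{r-1}=E_rK_r\mu_{r-1}$ for a matrix $K_r$ with entries in $[0,1]$. Therefore
$$F_2=E_kK_k\,\mu_{k-1}K_{k-1}\cdots\mu_1K_1.$$
The columns of $\mu_1^{1/2}K_1$ have norm at most $1$. Each $\mu_r^{1/2}K_r\mu_{r-1}^{1/2}$ with $2\le r<k$ has Frobenius norm at most $1$. The rows of $E_kK_k\mu_{k-1}^{1/2}$ have norm at most $S^{2k-1}$. So $F_2$ has order $k-1$ and norm $S^{2k-1}$, as required. ∎

## C Compressing the Whole Network

*Proof of Theorem 4.* **Reduction to finitely many inputs.** A pruning has at most $L\eta$ real parameters. Whether it fails at $x$ is decided from these parameters and $a^1(x)$ by $\mathrm{poly}(L\eta)$ arithmetic operations and comparisons. A class with $P$ parameters that is decided by $T$ such operations has VC dimension $O(PT)$ (Goldberg and Jerrum, 1995).

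The net theorem thus gives a set $X$ of $\mathrm{poly}(L\eta/\delta)$ inputs, on which the network is regular, that meets every failure set of probability at least $\delta$. It suffices to be accurate on all of $X$.

**Reduction for $\Delta=1$.** Here (2) forces one of $z_i^+(x),z_i^-(x)$ to vanish. By induction over layers, a vanishing part still vanishes after any pruning. We may therefore replace $W^\ell$ by $(W^\ell)^+$ for $2\le\ell<L$, and $W^L$ by $|W^L|$. This preserves regularity and the hidden activations. It changes each original output and its pruned counterpart by the same sign. The weights after the first layer are now nonnegative, and pruning keeps them so.

**Propagation.** Suppose that $\hat z^{t,\pm}\in(1\pm\rho)z^{t,\pm}$ with $\rho\Delta<1$. By (2), $\hat z^t\in(1\pm\rho\Delta)z^t$, so the gates agree. If $W^{t+1}$ is unchanged, it follows that $\hat z^{t+1,\pm}\in(1\pm\rho\Delta)z^{t+1,\pm}$.

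**Iteration.** Prune the layers one at a time. For layer $\ell$, apply Theorem 3 to the current network with its current value of $\Delta$ and
$$k=2/\alpha_\ell,\qquad\theta=\Delta^{-L}/3,\qquad\tau=\varepsilon\Delta^{-L}/(2L).$$
Propagating the $\tau$ bound shows that the output changes by a factor in $1\pm\varepsilon/(2L)$. Propagating the $\theta$ bound shows that every later $z^t$ and $z^{t,\pm}$ changes by a factor in $1\pm1/3$. The new network is therefore $(2S,2\Delta)$-regular, with $q$ in place of $p^\ell$.

There are fewer than $L$ steps, so all constants depend only on the original $S,\Delta,L$. The accumulated output factor lies in $1\pm\varepsilon$. ∎

## D Hard Instances

The *share* of a neuron is its largest contribution $w_{ij}^\pm a_j/z_i^\pm$ to the next layer, with $0/0=0$.

We prove each bound for failure probability $1/400$ under a base distribution. Where necessary, we then move half of the probability to at most two extra inputs, chosen so that each neuron attains a constant fraction of its maximal share at one of them. This ensures Assumption 1 of Liebenwein et al. and preserves the bound for $\delta=1/800$.

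### D.1 A Counting Lemma

**Lemma 9.** *Let $\psi(\omega)\in\mathbb R^n$ be a random unit vector on a finite probability space. Suppose that the eigenvalues of $\Sigma=\mathbb E\,\psi\psi^\top$ exceeding $1/\Lambda$ sum to at most $1/100$. For each $c\in\{\pm1\}^n$, let $G_c$ be a function satisfying $|G_c(\omega)-\langle c,\psi(\omega)\rangle|\le1/20$ except with probability $1/400$. Then at least $e^{\Lambda/30}$ of the functions $\mathbf 1[G_c>0]$ are distinct.*

*Proof.* Take $c$ uniform, and put $Z=\langle c,\psi\rangle$ and $g_c=2\cdot\mathbf 1[G_c>0]-1$. Since $\mathbb EZ^2=1$ and $\mathbb EZ^4\le3$, Hölder's inequality gives $\mathbb E|Z|\ge1/\sqrt3$. If $g_cZ<0$, then either $|Z|\le1/20$ or the approximation fails. By Cauchy–Schwarz,
$$\mathbb E\,g_cZ\ge\frac1{\sqrt3}-\frac2{20}-\frac2{\sqrt{400}}>0.37.$$

Let $\Pi$ project onto the eigenvectors with eigenvalue above $1/\Lambda$. Then $\mathbb E|\langle c,\Pi\psi\rangle|\le0.1$. For any sign function $g$, the vector $\mathbb E_\omega[g\,(I-\Pi)\psi]$ has norm at most $\Lambda^{-1/2}$. If there are $M$ distinct functions $g_c$, the maximal inequality for Rademacher sums gives $0.27\le\sqrt{2\ln M/\Lambda}$. Hence $\ln M\ge\Lambda/30$. ∎

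### D.2 Networks without Cancellation

*Proof of Theorem 5.* Let $H$ be an $n\times n$ Hadamard matrix and put $U=H/\sqrt n$. Let $r=r(k)$ be a large constant and $c\in\{\pm1\}^{r\times n}$. Index the wide layers by $(j,\sigma)\in[n]\times\{\pm1\}$, and define
$$A_{(j,\sigma),t}=1+\tfrac12\sigma H_{jt},\qquad B_{(i,\sigma'),(j,\sigma)}=\frac{1+\frac12\sigma'\sigma H_{ij}}{2n},\qquad(C_c)_{o,(j,\sigma)}=\frac{1+\frac12\sigma c_{oj}}{2n}.$$
The matrix $B$ maps the vector $(1+\sigma u_j)_{j,\sigma}$ to the vector of the same form with $Hu/(2n)$ in place of $u$. Hence
$$(C_cB^{k-1}A)_{ot}=1+2^{-k-1}n^{-k/2}\langle c,\psi(o,t)\rangle,\qquad\psi(o,t)=e_o\otimes U^ke_t.\tag{5}$$
These entries lie in $[0,2]$. For uniform $(o,t)$ we have $\Sigma=I/(rn)$.

If $k=\ell$, the input is a uniform $e_t$, and the weights are $A,B,\dots,B,C_c$ followed by identities. Otherwise $k=L-\ell$. The input is then a uniform $e_o$, and the weights are identities followed by $C_c^\top,B^\top,\dots,B^\top,A^\top$. In both cases there are $k-1$ copies of $B$, the outputs are the entries (5), and layer $\ell$ is the wide layer adjacent to $C_c$.

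In a wide layer, every share lies in $[1/(18n),9/(2n)]$. In any other hidden layer, each of the $r$ neurons has share $1$ with probability at least $1/r$. So the network is $(\max(9,r),1)$-regular, and no extra inputs are needed.

Set $\varepsilon=2^{-k}n^{-k/2}/80$. Suppose that for every $c$, some accurate pruning keeps at most $2n/r$ neurons in layer $\ell$. By (5) and Lemma 9, comparing the pruned outputs with $1$ yields at least $e^{rn/30}$ patterns.

On the other hand, the matrix of pruned outputs has the form
$$D'C_cD_kBD_{k-1}\cdots BD_1A$$
with diagonal $D',D_1,\dots,D_k$. There are at most $2^{2n}$ supports for $D_k$. Fix one. Treat the at most $2n$ surviving entries of $D'C_cD_k$, and the entries of $D_1,\dots,D_{k-1}$, as free variables. The $rn$ outputs are then polynomials of degree at most $k$ in $2kn$ variables, and these polynomials do not depend on $c$.

Any $M\ge P$ polynomials of degree at most $k$ in $P$ variables have at most $(8ekM/P)^P$ sign patterns (Warren, 1968; Goldberg and Jerrum, 1995). Thus
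$$r/30\le2\ln2+2k\ln(4er),$$
which is false for large $r$. Some $c$ therefore requires more than $2n/r=\Omega_k(\varepsilon^{-2/k})$ neurons. ∎

### D.3 Interior Layers

*Proof of Theorem 6.* Choose $R\ge3$ with $(R+1)/(R-1)\le\Delta$, and let $n$ be a multiple of $3$. The input is $(1,t)$, with $t$ uniform on the points $t_i=R^{2i+1}$ for $0\le i<n$. Layers $1,\dots,\ell-1$ copy the input. Layer $\ell$ holds the constant $1$ and the neurons $\phi(1-tR^{-2h})$ for $h\in[n]$. The next layer computes
$$f(t)=1+\frac1n\sum_{h=1}^n\phi(1-tR^{-2h})\in[1,2],$$
and any later layers copy it. Each $t_iR^{-2h}$ is an odd power of $R$, so the network is $(2,\Delta)$-regular. The extra input is $t_0$, where each threshold neuron has share at least $1/(3n)$.

We have
$$f(t_i)-f(t_{i+1})=\frac{1-R^{1-2(n-i)}}n\in\Big[\frac2{3n},\frac1n\Big].$$
Set $\varepsilon=1/(12n)$. If $\hat f$ is accurate at three consecutive points, both of its decrements lie in $[1/(3n),4/(3n)]$. For an affine function their ratio would be $R^2\ge9$. So $\hat f$ has a breakpoint between the two outer points.

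Of the $n/3$ disjoint consecutive triples, at least $n/4$ are entirely accurate. Along a line, a ReLU layer of width $w$ multiplies the number of affine pieces by at most $w+1$. With $m$ neurons in layer $\ell$ and at most two in the others, we obtain $3^L(m+1)\ge n/4$. ∎

### D.4 The Second Layer

*Proof of Theorem 7.* **The code.** Over $\mathbb F=\mathbb F_{256}$ there are function fields of arbitrarily large genus $g$ with more than $8g$ rational places (Garcia and Stichtenoth, 1995). Fix one such place $P_\infty$ and a set $\mathcal P$ of $8g$ others.

By Riemann–Roch, the spaces $V=\mathcal L(2gP_\infty)$ and $V'=\mathcal L(4gP_\infty)$ have dimensions $g+1$ and $3g+1$, so $|V'|\le|V|^3$. Products of two elements of $V$ lie in $V'$. A nonzero element of $V'$ vanishes at no more than $4g$ places of $\mathcal P$.

Put $n=|V|^d$, so that $g=\Theta_d(\log n)$. For $u,v\in V^d$, let $u\cdot v=\sum_iu_iv_i\in V'$. Draw $u_0,v$ independently and uniformly from $V^d$, and put $\omega=(v,b)$ with $b=u_0\cdot v$. The set
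$$U_\omega=\{u\in V^d:u\cdot v=b\}$$
is a coset of size at least $n/|V'|$. Let $\psi(\omega)=\mathbf 1_{U_\omega}/\sqrt{|U_\omega|}$.

**The spectrum.** For fixed $v$, the matrix $\mathbb E_b\,\psi\psi^\top$ is the projection onto the functions of $u\cdot v$, divided by its rank. Its range is spanned by the characters
$$\xi_{\lambda,v}(u)=\lambda(u\cdot v),$$
where $\lambda:V'\to\{\pm1\}$ is an additive character. A uniform $\lambda$ produces each of them equally often. Hence $\Sigma$ is diagonal in the character basis, with eigenvalues
$$\pi(\xi)=\Pr_{\lambda,v}[\xi_{\lambda,v}=\xi].$$

Let $\rho_\lambda$ be the fraction of $a\in V$ for which $\lambda$ is trivial on $aV$. If $a\ne0$ then $|aV|=|V|$, so $\mathbb E_\lambda\rho_\lambda\le2/|V|$. By Markov's inequality, $\rho_\lambda\le400/|V|$ except with probability $1/200$.

For fixed $\lambda$, the homomorphism $v\mapsto\xi_{\lambda,v}$ has a kernel of density $\rho_\lambda^d$. It thus takes each value with probability at most $\rho_\lambda^d$. Splitting according to $\rho_\lambda$ gives $\pi=\pi_1+\pi_2$, where $\pi_1\le400^d/n$ pointwise and $\pi_2$ has mass at most $1/200$. Any eigenvalue above $2\cdot400^d/n$ is at most $2\pi_2(\xi)$. The spectral hypothesis of Lemma 9 therefore holds with
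$$\Lambda=\frac n{2\cdot400^d}.$$

**The network.** The input, which layer $1$ copies, consists of the constant $1$ and the indicators
$$x_{P,\sigma}=\mathbf 1[(v(P),b(P))=\sigma],\qquad P\in\mathcal P,\quad\sigma=(\sigma',\sigma'')\in(\mathbb F^d\times\mathbb F)\setminus\{0\}.$$
Layer $2$ holds the constant $1$ and, for each $u\in V^d$, the neuron
$$a_u=\phi\Big(1-\sum_{(P,\sigma):\ u(P)\cdot\sigma'\ne\sigma''}x_{P,\sigma}\Big).$$
The sum counts the places of $\mathcal P$ where $u\cdot v-b$ does not vanish. It is zero for $u\in U_\omega$ and at least $4g$ otherwise, so $a_u=\mathbf 1[u\in U_\omega]$. For $c\in\{\pm1\}^n$, layer $3$ computes
$$f_c=1+\frac1n\sum_u(2+c_u)a_u=1+\frac{2|U_\omega|}n+\frac{\sqrt{|U_\omega|}}n\langle c,\psi(\omega)\rangle\in[1,4],\tag{6}$$
and any later layers copy it.

Each indicator has share at most $1/(4g)$, so layer $1$ has total sensitivity at most $1+2\cdot256^{d+1}$. Each $a_u$ has share at most $3/n$, so layer $2$ has total sensitivity at most $4$. The cancellation is at most $(4g+1)/(4g-1)$, which is below $\Delta$ for large $g$.

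The two extra inputs set all indicators to $0$ and all indicators to $1$, and both satisfy the same bounds. At the first, every $a_u$ has share at least $1/(4n)$. At the second, every indicator has share at least $1/(8g\cdot256^{d+1})$, because each nonzero $\sigma$ is violated by some constant vector $u$.

**The count.** Set $\varepsilon=n^{-(d+3)/(2d)}/80$. By (6), an accurate value of $f_c$ determines $\langle c,\psi\rangle$ to within
$$4\varepsilon\sqrt{n|V'|}\le1/20.$$
Suppose that every $f_c$ has an accurate retrained network with at most $m\le n$ neurons in layer $2$. By Lemma 9, comparing their outputs with $1+2|U_\omega|/n$ gives $e^{\Omega_d(n)}$ patterns on the at most $n^2$ values of $\omega$.

These networks share an architecture with $Q=O_{d,L}((m+\log n)\log n)$ parameters. Its pseudodimension is $O(QL\log Q)$ (Bartlett et al., 2019). By Sauer's lemma it produces at most $\exp(O_{d,L}(Q\log^2n))$ patterns. Hence
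$$m=\Omega_{d,L}(n/\log^3n),\qquad\text{where }n=(80\varepsilon)^{-2d/(d+3)}.$$

To place the neurons $a_u$ in layer $\ell>2$, insert $\ell-2$ further copies of layer $1$. Each has $O_d(\log n)$ neurons, so the total sensitivity of every layer is $O_d(\log(1/\varepsilon))$. The bound on $Q$ and the rest of the argument are unchanged. ∎
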